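# Hypergraphon functional estimation with more blocks than vertices

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

Fix an integer $m\ge2$. A hypergraphon is a symmetric measurable function $f\colon[0,1]^m\to[0,1]$. Draw latent variables $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$, where $n\ge m$. Given these, draw independently for each $m$-subset $\boldsymbol\omega$ of $[n]$

$$\mathcal A_{\boldsymbol\omega}\sim\text{Bernoulli}(\Theta_{\boldsymbol\omega}),\qquad \Theta_{\boldsymbol\omega}=f(\xi_{\omega_1},\dots,\xi_{\omega_m}).\tag{1}$$

Only the hypergraph $\mathcal A$ is observed.

**Definition 1.** We write $f\in\mathcal F(k,\gamma)$ if $[0,1]$ has a partition into at most $k$ measurable blocks such that $f$ varies by at most $\gamma$ on each product of $m$ blocks. Thus $\mathcal F(k):=\mathcal F(k,0)$ is the class of $k$-piecewise constant hypergraphons. The blocks may have any sizes and need not be separated. For $\alpha\in(0,1]$, we write $f\in\mathcal H(\alpha,L)$ if $|f(\boldsymbol x)-f(\boldsymbol y)|\le L\sum_r|x_r-y_r|^\alpha$.

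Lee [2021] shows that, for $k\le n$, least squares recovers $f\in\mathcal F(k)$ up to relabeling with squared $L^2$ error $O((k/n)^m+n^{1-m}\log k+\sqrt{k/n})$. This bound vanishes only when $k=o(n)$, and for graphs no estimator avoids that restriction [Klopp et al., 2017, Proposition 3.4]. We determine what can still be learned about $f$ when $k$ exceeds $n$.

We consider two families of functionals. Let $H$ be an $m$-uniform hypergraph on $[v]$ whose edges $e$ carry multiplicities $d_e\ge1$, and put $|H|=\sum_e d_e$. Let $\phi\colon[0,1]\to\mathbb R$ be continuous. Define

$$t(H,f)=\int_{[0,1]^v}\prod_e f(\boldsymbol x_e)^{d_e}\,d\boldsymbol x,\qquad \Phi(f)=\int_{[0,1]^m}\phi(f(\boldsymbol x))\,d\boldsymbol x .$$

The densities $t(H,f)$ are the joint moments of the entries of $\Theta$. The choice $\phi(x)=-x\log x-(1-x)\log(1-x)$ gives the *entropy* of $f$ [Janson, 2013]. The choice $\phi(x)=\min(x,1-x)$ gives the *Bayes error* of predicting a hyperedge when $f$ and the latent variables are known.

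The minimax risk of a functional $\Psi$ and the polynomial approximation error of $\phi$ are

$$R_{n,k}(\Psi)=\inf_{\hat\Psi}\sup_{f\in\mathcal F(k)}\mathbb E|\hat\Psi-\Psi(f)|,\qquad E_d(\phi)=\min_{\deg P\le d}\ \max_{x\in[0,1]}|\phi(x)-P(x)|.$$

Our main result, Theorem 3.1, identifies the limiting minimax risk exactly. For every continuous $\phi$ and every fixed integer $j\ge2$, as $k\to\infty$,

$$k^{1-1/j}(\log k)^{1/j}\ll n\ll k^{1-1/(j+1)}\quad\Longrightarrow\quad R_{n,k}(\Phi)\to E_{j^{m-1}}(\phi).\tag{2}$$

A polynomial-time estimator attains this limit. We deduce that the entropy is uniformly consistently estimable on $\mathcal F(k)$ if and only if $k\le n^{1+o(1)}$. For graphs, we also show that $\int f^2$ is uniformly consistently estimable if and only if $k=o(n^2/\log n)$.

## 2 Multi-hypergraph density estimation

### 2.1 Under a nearly piecewise constant hypergraphon

Counting copies of $H$ cannot estimate a density with a repeated edge, because $\mathcal A_{\boldsymbol\omega}^2=\mathcal A_{\boldsymbol\omega}$. Repeated trials come from *twins*, by which we mean vertices in the same block. When $k\gg n$, twins can be rare, and they are biased toward the larger blocks by unknown factors. The following estimator corrects this bias without locating the twins.

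Let $j\ge2$, suppose $d_e\le j^{m-1}$ for all $e$, and let $n\ge vj$. Take disjoint sets $V_1,\dots,V_v\subset[n]$ of size $s=\lfloor n/v\rfloor$. For each edge $e$ of $H$, choose

$$S_e\subset\Big\{c\in\mathbb Z_j^{\,e}\colon \sum_{u\in e}c_u=0\Big\},\qquad |S_e|=d_e .$$

This is possible because the set on the right has $j^{m-1}$ elements. For tuples $\boldsymbol i_u\colon\mathbb Z_j\to V_u$, define

$$F(\boldsymbol i_1,\dots,\boldsymbol i_v)=\prod_e\prod_{c\in S_e}\mathcal A_{\{\boldsymbol i_u(c_u)\colon u\in e\}}.\tag{3}$$

Call a tuple *proper* if its entries are distinct. Any two elements of $S_e$ differ in at least two coordinates, which gives the following property.

> $(*)$ The hyperedges in (3) are distinct when all tuples are proper. They remain distinct when any one tuple is replaced by a constant tuple.

When an argument of $F$ is a probability vector on tuples, we average over it. Let $\bar w_u$ be uniform on the constant tuples in $V_u$. For a probability vector $w$ on the proper tuples in $V_u$, put

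$$D_u(w)=\max_{\boldsymbol i_{-u}}\big|F(w,\boldsymbol i_{-u})-F(\bar w_u,\boldsymbol i_{-u})\big|,$$

where the maximum runs over proper tuples in the other $v-1$ positions. Our estimator is

$$\hat t(H)=F(\hat w_1,\dots,\hat w_v),\qquad \hat w_u\in\operatorname*{arg\,min}_w D_u(w).\tag{4}$$

Each $\hat w_u$ solves a linear program whose size is polynomial in $n$ for fixed $H$ and $j$. The estimator uses neither $k$ nor $\gamma$.

**Lemma 1** (Exchange of weights)**.** For any probability vectors $w_1,\dots,w_v$ on proper tuples,
$$|\hat t(H)-F(w_1,\dots,w_v)|\le2\sum_{u=1}^v D_u(w_u).$$

*Proof.* For all proper $\boldsymbol i_{-u}$, we have $|F(\hat w_u,\boldsymbol i_{-u})-F(w_u,\boldsymbol i_{-u})|\le D_u(\hat w_u)+D_u(w_u)\le2D_u(w_u)$. The bound survives averaging over $\boldsymbol i_{-u}$ with any weights. Replace $\hat w_u$ by $w_u$ one position at a time. □

**Theorem 2.1** (Nearly piecewise constant hypergraphon)**.** Let $j\ge2$ and $k\ge n\ge vj$. Suppose all multiplicities of $H$ are at most $j^{m-1}$. Then the estimator (4) satisfies

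$$\sup_{f\in\mathcal F(k,\gamma)}\mathbb E|\hat t(H)-t(H,f)|\le C\left(j\,\frac{(k^{j-1}\log n)^{1/j}}{n}+|H|^2\gamma^2\right),$$

where $C$ depends only on $v$.

**Remark 1.** For a double edge in a graph, take $j=2$. The linear program seeks a distribution on pairs $(i,i')$ under which the mean of $\mathcal A_{ia}\mathcal A_{i'a'}$ matches the normalized codegree of $(a,a')$, for every $a\ne a'$ in the other group. Suitably weighted twins form one approximate solution. By Lemma 1, all approximate solutions give nearly the same answer.

**Remark 2.** Densities without repeated edges are estimated by subgraph counts [Bickel et al., 2011]. Choosing weights to reproduce observed averages is the idea behind calibration [Deville and Särndal, 1992] and synthetic control [Abadie et al., 2010], and Arkhangelsky et al. [2021] weight both rows and columns. Here the weights sit on tuples of vertices, and the parity-check code $S_e$ allows every position to be calibrated.

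*Proof.* Cut each block of measure $\mu$ into $\lceil s\mu\rceil$ equal pieces. This leaves at most $2k$ blocks $I_a$, of measures $\mu_a\le1/s$, and does not increase $\gamma$. Put

$$\ell=vj\log n,\qquad \varepsilon=\frac{2j}{s}(k^{j-1}\ell)^{1/j}.$$

We may assume $\varepsilon\le1$. Since $k\ge s$, we then have $\varepsilon^2\ge\varepsilon^j\ge\ell/s$. Let $w_u^*$ be the weights on proper tuples in $V_u$ supplied by Lemma 3. They approximate the *twin law*, under which a block $a$ is drawn with probability $\mu_a$ and then $j$ points are drawn independently and uniformly from $I_a$.

We use one elementary bound. Let $Z_1,\dots,Z_r\in[0,1]$ be random variables, possibly dependent, each confined to an interval of length $\gamma$. A second-order Taylor expansion of the product around the means gives

$$\Big|\mathbb E\prod_q Z_q-\prod_q\mathbb EZ_q\Big|\le r^2\gamma^2/2.\tag{5}$$

First, we bound $D_u(w_u^*)$. Condition on the latent variables outside $V_u$ and on the hyperedges disjoint from $V_u$. Mark each $i\in V_u$ with the entries $\mathcal A_{\boldsymbol\omega}$ for which $\boldsymbol\omega\cap V_u=\{i\}$. The marked points are conditionally i.i.d.

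Fix proper $\boldsymbol i_{-u}$. By Lemma 3, $F(w_u^*,\boldsymbol i_{-u})$ is within $12\varepsilon$ of the mean of $F(\cdot,\boldsymbol i_{-u})$ under the twin law. By Hoeffding's inequality, $F(\bar w_u,\boldsymbol i_{-u})$ is within $\varepsilon$ of its mean, except with probability $2e^{-\ell}$. By $(*)$, in both means each entry of $\mathcal A$ that meets $V_u$ may be replaced by the corresponding value of $f$. Given the block $a$, each such factor has the same expectation in the two cases. Hence (5) gives

$$D_u(w_u^*)\le13\varepsilon+|H|^2\gamma^2.\tag{6}$$

Second, we compare $F(w_1^*,\dots,w_v^*)$ with $t(H,f)$. Define $F^{(u)}(\boldsymbol i_{u+1},\dots,\boldsymbol i_v)$ from (3) in two steps. Replace $\mathcal A$ by $f$ in all factors whose edge meets $\{1,\dots,u\}$. Then integrate the latent variables of the first $u$ tuples against independent twin laws. Thus $F^{(0)}=F$.

Under the conditioning above, $F^{(u-1)}(\cdot,\boldsymbol i_{u+1},\dots,\boldsymbol i_v)$ is a function of $j$ marked points, and its mean under the twin law is $F^{(u)}$. Lemma 3 gives

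$$\big|F^{(u-1)}(w_u^*,\boldsymbol i_{u+1},\dots,\boldsymbol i_v)-F^{(u)}(\boldsymbol i_{u+1},\dots,\boldsymbol i_v)\big|\le12\varepsilon$$

for all proper tuples. Conditioning on the $v$ blocks and applying (5) twice shows $|F^{(v)}-t(H,f)|\le|H|^2\gamma^2$. Averaging and summing over $u$, we obtain

$$|F(w_1^*,\dots,w_v^*)-t(H,f)|\le12v\varepsilon+|H|^2\gamma^2.\tag{7}$$

By a union bound over positions and tuples, (6) and (7) hold except with probability $12vn^{j(v-1)}e^{-\ell}+ve^{-s/8}\le C\varepsilon$. Lemma 1 now bounds the risk by $C(\varepsilon+|H|^2\gamma^2)$. The theorem follows because $s\ge n/(2v)$ and $(vj)^{1/j}\le2\sqrt v$. □

### 2.2 Under a Hölder continuous hypergraphon

**Theorem 2.2** (Hölder continuous hypergraphon)**.** Suppose $n\ge 2v$ and all multiplicities of $H$ are at most $2^{m-1}$. Then the estimator (4) with $j=2$ satisfies

$$\sup_{f\in\mathcal H(\alpha,L)}\mathbb E|\hat t(H)-t(H,f)|\le C\left(\Big(\frac{\log n}{n^2}\Big)^{\frac{2\alpha}{4\alpha+1}}+\sqrt{\frac{\log n}{n}}\right),$$

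where $C$ depends only on $H$ and $L$.

**Remark 3.** The method therefore does not need exact twins. For $\alpha<1/4$, its absolute error is polynomially smaller than even the *squared* error $n^{-2m\alpha/(m+2\alpha)}$ for estimating $\Theta$ [Gao et al., 2015, Balasubramanian, 2021, Lee, 2021]. The exponent $4\alpha/(4\alpha+1)$ is familiar from quadratic functionals of a univariate density [Bickel and Ritov, 1988]. We do not claim that it is optimal here.

*Proof.* Equal intervals show that $\mathcal H(\alpha,L)\subset\mathcal F(k,mLk^{-\alpha})$ for every $k$. Apply Theorem 2.1 with $k=\max\{n,\lceil(n^2/\log n)^{1/(4\alpha+1)}\rceil\}$. □

## 3 Minimax risk for piecewise constant hypergraphons

### 3.1 Block priors

All our lower bounds beyond the parametric rate use the following construction. Put $\kappa=k/2$ and $\lambda=4n/k$, and suppose $\lambda\le1$.

A *block prior* has finitely many types, each with a finite intensity measure on $(0,1]$. One of the intensities contains the atom $\kappa\delta_\lambda$, and all remaining intensity has total mass at most $k/4$. Draw independent Poisson processes with these intensities. Each point $y_a$ becomes a block of measure $\mu_a=y_a/\sum_{a'}y_{a'}$. Blocks generated by $\kappa\delta_\lambda$ are called *main*. A random symmetric core tensor $\mathcal C$, specified in each proof, gives the values of $f$.

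Put $N_a\sim\text{Poisson}(y_a)$ vertices in block $a$, independently. Order all vertices at random and draw the hyperedges from $f$. We call the result the *enlarged hypergraph*. A block with $N_a=1$ is a *singleton*. For a type with intensity $\pi$, the number of blocks with exactly $r$ vertices is Poisson with mean

$$p_r(\pi)=\int e^{-y}\frac{y^r}{r!}\,\pi(dy).$$

These numbers are independent across $r$ and across types.

Let $\Omega$ be the event that there are at most $k$ blocks, at least $k/4$ main blocks, and at least $n$ vertices. The number of vertices in main blocks has mean $2n$ and variance at most $4n$. Chebyshev's inequality therefore gives $\mathbb P(\Omega^c)\le C/n$. On $\Omega$ we have $f\in\mathcal F(k)$, $\sum_a y_a\ge n$ and $\max_a\mu_a\le1/n$.

**Lemma 2** (Two block priors)**.** Suppose the enlarged hypergraphs of two block priors $b=0,1$ have laws within total variation distance $\eta$. For a functional $\Psi$ and real numbers $\theta_0,\theta_1$ with $\delta=|\theta_1-\theta_0|$,

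$$R_{n,k}(\Psi)\ge\frac\delta2\Big(1-\eta-\frac Cn\Big)-\max_b\mathbb E_b\big[\mathbb 1_\Omega\min\{|\Psi(f)-\theta_b|,\delta\}\big].$$

*Proof.* Apply an estimator $\hat\Psi$ to the first $n$ vertices, and set it to zero if there are fewer. On $\Omega$, given the blocks, $f$ and the total number of vertices, this subsample follows (1). Hence $\mathbb E_b[\mathbb 1_\Omega|\hat\Psi-\Psi(f)|]$ is at most the maximal risk of $\hat\Psi$. Since $\sum_b\min\{|\hat\Psi-\theta_b|,\delta\}\ge\delta$, we also have $\sum_b\mathbb E_b\min\{|\hat\Psi-\theta_b|,\delta\}\ge\delta(1-\eta)$. The triangle inequality and the bound on $\mathbb P(\Omega^c)$ finish the proof. □

### 3.2 Continuous functionals

**Theorem 3.1** (Minimax risk of a continuous functional)**.** Let $\phi$ be continuous with $|\phi|\le1$. Let $j\ge1$ be an integer and put $d=j^{m-1}$. There is a constant $C$, depending only on $m$, such that

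$$R_{n,k}(\Phi)\ge E_d(\phi)-C\left(\frac{j^2n}{k^{j/(j+1)}}+\frac1n\right).\tag{8}$$

If $j\ge2$ and $k\ge n\ge mj$, then also

$$R_{n,k}(\Phi)\le E_d(\phi)+Cj\,6^d\,\frac{(k^{j-1}\log n)^{1/j}}{n}.\tag{9}$$

In particular, (2) holds.

**Remark 4.** The limiting risk is a step function of $\log n/\log k$. For example, $k=n^{1.4}$ corresponds to $j=3$. A graph then reveals exactly the first three moments $\int f^r$, and a 3-uniform hypergraph reveals exactly the first nine.

The degree is $j^{m-1}$ although $m$ sets of $j$ twins span $j^m$ hyperedges. Those hyperedges describe only the blocks that produced twins. To learn how much of the population these blocks represent, one position must be left to an ordinary vertex. Formally, $m=1$ gives degree one for every $j$, which agrees with the failure of estimation in the vector case [Lee, 2021, Remark 2].

**Remark 5.** Skeja and Olhede [2023] estimate graphon entropy through fitted graphons, and Castillo and Orbanz [2017] prove lower bounds for certain graphon functionals. We know of no earlier uniformly consistent estimator of a nonlinear $\Phi$ on $\mathcal F(k)$ with $k\ge n$, even for graphs.

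The duality between moment matching and polynomial approximation comes from Lepski et al. [1999] and Cai and Low [2011]. Tian et al. [2017] study mixtures of coins with few tosses per coin. Matching Poisson counts is standard in the estimation of discrete entropy [Valiant and Valiant, 2011, Jiao et al., 2015, Wu and Yang, 2016]. The collision scale $k^{1-1/j}$ also governs Rényi entropy of integer order [Acharya et al., 2017].

*Proof.* We begin with (9). Let $P(x)=\sum_{r\le d}a_rx^r$ attain $E_d(\phi)$, so that $|P|\le2$ on $[0,1]$. Let $H_r$ be one edge of multiplicity $r$, and set

$$\hat\Phi=a_0+\sum_{r=1}^d a_r\,\hat t(H_r).$$

Lemma 5 gives $\sum_r|a_r|\le2\cdot6^d$. Theorem 2.1 with $v=m$ and $\gamma=0$ now yields (9).

For (8), put $\eta=j^2n/k^{j/(j+1)}$. Since $E_d(\phi)\le1$, we may assume $\eta\le1/40$. Take $T=1/(4\eta)\ge10$, so that $\lambda Tj^2=k^{-1/(j+1)}\le1$. Let $\pi_+,\pi_-$ be the intensities of Lemma 4. By Lemma 5, choose laws $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to degree $d$ such that the numbers $\theta_b=\int\phi\,d\nu_b$ differ by $2E_d(\phi)$.

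There are two types, $0$ and $1$. Under prior $b$, type $b$ has intensity $\pi_+$ and type $1-b$ has intensity $\pi_-$. The core entries are independent, up to symmetry. An entry indexed by $m$ distinct blocks of type $1$ has law $\nu_1$, and every other entry has law $\nu_0$.

The probability that some block has more than $j$ vertices is the same under both priors. It is at most

$$\int y^{j+1}(\pi_++\pi_-)(dy)\le k^{-j/(j+1)}\int y\,(\pi_++\pi_-)(dy)\le4\eta .$$

Suppose no such block exists. A core entry indexed by distinct blocks, one of which is a singleton, then governs at most $j^{m-1}=d$ hyperedges. Their joint law depends only on the first $d$ moments of the entry, so it is the same under $\nu_0$ and $\nu_1$. Entries with a repeated block have law $\nu_0$ whatever the types are. The types of the singletons therefore do not affect the conditional law of the enlarged hypergraph.

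That law is determined by the total number of singletons and the numbers of blocks of each type with $r$ vertices, $2\le r\le j$. The first has mean $p_1(\pi_+)+p_1(\pi_-)$ under both priors. The others have equal means by Lemma 4. All are independent Poisson variables, independent also of the blocks with more than $j$ vertices. Thus the two enlarged hypergraphs are within total variation distance $4\eta$.

It remains to locate $\Phi(f)$. On $\Omega$, Lemma 4 shows that the blocks that are not main have expected total measure at most $18/T$. The $K\ge k/4$ main blocks have equal measure and type $b$. A fraction at most $m^2/K$ of their $m$-tuples contain a repetition, and the others carry $\binom Km$ independent draws from $\nu_b$. Hence

$$\mathbb E_b\big[\mathbb 1_\Omega|\Phi(f)-\theta_b|\big]\le C(1/T+1/k)\le C(\eta+1/n).$$

Lemma 2 gives (8). □

The same priors give the threshold for every density.

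**Theorem 3.2** (Threshold for a density)**.** Fix $H$ with largest multiplicity $d_{\max}\ge2$, and let $j=\lceil d_{\max}^{1/(m-1)}\rceil$. As $n\to\infty$, the risk $R_{n,k}(t(H,\cdot))$ tends to zero if $n\gg k^{1-1/j}(\log k)^{1/j}$. It stays bounded away from zero if $n\ll k^{1-1/j}$.

*Proof.* The first claim is Theorem 2.1, with $k$ replaced by $\max(k,n)$.

For the second, use the priors from the proof of (8) with $j-1$ in place of $j$. By Lemma 5, choose $\nu_0,\nu_1$ with equal moments up to degree $d_{\max}-1\ge(j-1)^{m-1}$ and different moments of degree $d_{\max}$. The enlarged hypergraphs are then within total variation distance $o(1)$.

The common moments are positive, since otherwise $\nu_0=\nu_1=\delta_0$. So the numbers $\theta_b=\prod_e\int x^{d_e}\nu_b(dx)$ differ. Up to $o_P(1)$, the density $t(H,f)$ is an average over injective maps from $[v]$ to the main blocks. Each term has mean $\theta_b$, and maps with disjoint images give independent terms. Thus $t(H,f)\to\theta_b$ in probability, and Lemma 2 applies. □

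**Theorem 3.3** (Consistency, entropy and Bayes error)**.** Let $n\to\infty$.

1. Suppose $\phi$ is continuous and is not a polynomial. Then $R_{n,k}(\Phi)\to0$ if and only if $\limsup\log k/\log n\le1$.
2. Put $x=\log(k/n)/\log n$. Uniformly over $2(\log n)^{-1/m}\le x\le1$,
$$R_{n,k}(\text{entropy})\asymp x^{2(m-1)},\qquad R_{n,k}(\text{Bayes error})\asymp x^{m-1}.$$

**Remark 6.** Fix an accuracy $\epsilon$ with $E_{j^{m-1}}(\phi)<\epsilon<E_{(j-1)^{m-1}}(\phi)$ for some $j\ge2$. By Theorem 3.1, for large $k$ the number of vertices needed lies between constant multiples of $k^{1-1/j}$ and $k^{1-1/j}(\log k)^{1/j}$. For the entropy, $j\asymp\epsilon^{-1/(2m-2)}$. Every fixed accuracy is therefore reached with polynomially fewer vertices than blocks. In contrast, the entropy of a distribution on $k$ symbols needs order $k/\log k$ samples [Valiant and Valiant, 2011, Wu and Yang, 2016].

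*Proof.* Rescale so that $|\phi|\le1$. If $k\le n^{1+o(1)}$, apply (9) to $\max(k,n)$. It gives $\limsup R_{n,k}(\Phi)\le E_{j^{m-1}}(\phi)$ for every $j$, and the right side tends to zero as $j\to\infty$. If $k\ge n^{1+\delta}$ along a subsequence, fix $j>1/\delta$. Along that subsequence, (8) gives $\liminf R_{n,k}(\Phi)\ge E_{j^{m-1}}(\phi)>0$.

For the lower bounds in part 2, take $j=\lceil3/x\rceil$. Then $n/k^{j/(j+1)}=n^{(1-xj)/(j+1)}\le n^{-x/2}$.

The upper bounds are trivial if $x>1/16$. Otherwise take $j=\lfloor1/(8x)\rfloor$. Then

$$\frac{(k^{j-1}\log n)^{1/j}}{n}\le n^{x-1/(2j)}\le n^{-3x}.$$

Also $d\le x^{1-m}\le(x\log n)/4$, so $j6^d\le e^{3d}\le n^x$.

Since $n^{x/2}\ge e^{\sqrt{\log n}}$ and $1/x\le\log n$, the remainders in (8) and (9) are $o(x^{2m})$. In both cases $j\asymp1/x$, so the approximation rates in Lemma 5 give the result. □

### 3.3 Quadratic functional of a graphon

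Theorem 3.2 leaves a logarithmic window. For a double edge in a graph we close it, and the logarithm turns out to be necessary. We leave the window open when $(m,j)\ne(2,2)$.

**Theorem 3.4** (Quadratic functional)**.** Let $m=2$ and $\Psi(f)=\int f^2$. There are absolute constants $c,C>0$ such that, for large $n$ and $2\le k\le n^2$,

$$c\left(\frac1{\sqrt n}+\frac{\sqrt k}{n\log^3n}\right)\le R_{n,k}(\Psi)\le C\,\frac{\sqrt{(k+n)\log n}}{n}.$$

If $n^{19/10}\le k\le n^2/\log n$, then $R_{n,k}(\Psi)\asymp\sqrt{k\log n}/n$. Consequently, $R_{n,k}(\Psi)\to0$ if and only if $k=o(n^2/\log n)$.

*Proof.* The upper bound is Theorem 2.1 with $j=2$. The last sentence follows from the other claims because the risk is monotone in $k$.

For the term $n^{-1/2}$, take $f_\theta(x,y)=\mathbb 1\{x\le\theta,\ y\le\theta\}$. The graph is a function of $n$ Bernoulli$(\theta)$ labels, and $\Psi(f_\theta)=\theta^2$. Le Cam's two-point bound with $\theta=1/2$ and $\theta=1/2+cn^{-1/2}$ applies.

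**The priors.** The other two lower bounds use three types $U,X,Y$ and intensities $\pi_\pm$ from Lemma 4.

- Under prior 1, type $U$ has intensity $\pi_+$ and type $X$ is absent.
- Under prior 0, type $U$ has intensity $\pi_-$ and type $X$ has intensity $\pi_+$.

Type $Y$ is specified below. Set $\mathcal C_{aa}=1/2$, and set $\mathcal C_{aa'}=(1+\sigma_{aa'}B_{aa'})/2$ for $a\ne a'$. Here the $\sigma_{aa'}$ are independent fair signs and the $B_{aa'}\in\{0,1\}$ are bits. A bit has mean $1/2+\Delta$ for the type pairs $UU$ and $UX$, and is fair otherwise. The bits are independent, apart from one modification in the first construction. Then

$$\Psi(f)=\frac14+\sum_{a\ne a'}\mu_a\mu_{a'}\Big(\frac{\sigma_{aa'}B_{aa'}}2+\frac{B_{aa'}}4\Big).$$

In both constructions, $\Delta\gg n^{-1/2}$ and the main blocks have total measure $1-o_P(1)$. Since $\sum_a\mu_a^2\le1/n$ on $\Omega$, a conditional variance bound gives

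$$\Psi(f)=\frac38+\frac{b\Delta}4+o_P(\Delta)\quad\text{under prior }b.\tag{10}$$

We check below that the modification preserves (10).

Let $J$ be the set of type $U$ blocks with at least two vertices. List the occupied blocks in random order. Define the *record* to consist of their vertex counts, the set $J$, and the bits between occupied blocks that are not both singletons. Because of its sign, the edge between two singletons is an independent fair coin whatever their bit is. The enlarged graph is therefore obtained from the record by the same randomization under both priors. If the two records are within total variation distance $o(1)$, then Lemma 2 and (10) give $R_{n,k}(\Psi)\ge(1/8-o(1))\Delta$.

**First construction.** We may assume $k\ge n\log^6n$, since otherwise the term $n^{-1/2}$ dominates. In Lemma 4, take $j=\lceil2\log n\rceil$ and $T=1/(e\lambda j^2)$, so that $T\to\infty$. Put

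$$M=\frac{6k}{T^2}\asymp\frac{n^2\log^4n}{k},\qquad \Delta^2=\frac1{64M\log n}\asymp\frac{k}{n^2\log^5n}.$$

For a finite index set $K$, let $P_0^K$ and $P_1^K$ be the laws of independent bits with means $1/2$ and $1/2+\Delta$. Let $P_*^K$ be the positive part of $2P_0^K-P_1^K$, normalized to mass one. Then $P_*^K\le2P_0^K$.

Suppose $|K|\le M$. We have $\log(P_1^K/P_0^K)\le2\Delta\sum_{a\in K}(2B_a-1)$, and the right side has mean at most $4M\Delta^2<\log2-1/2$ under $P_1^K$. Hoeffding's inequality gives $P_1^K(P_1^K>2P_0^K)\le e^{-1/(32M\Delta^2)}=n^{-2}$. Therefore

$$\|P_*^K-(2P_0^K-P_1^K)\|_1\le2n^{-2}.\tag{11}$$

Under prior 1, give type $Y$ intensity $2\pi_-$. Under prior 0, give it intensity $\pi_-$ and make the following modification. With $K$ the set of all type $U$ blocks, each type $Y$ block independently draws its row of bits toward $K$ from $P_*^K$. On $\Omega$, the bound $P_*^K\le2P_0^K$ shows that such a row satisfies $\mathbb E|\sum_{a'\in K}\mu_{a'}(B_{aa'}-1/2)|\le n^{-1/2}$, conditionally on the blocks. Thus (10) still holds.

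Except with probability $O(ne^{-j})$, no block has more than $j$ vertices. Under prior 0, $|K|$ is Poisson with mean at most $M/2$, so $|K|\le M$ with probability $1-o(1)$. We compare the records in three parts.

1. The vertex counts in $J$ have the same law under both priors, because $p_r(\pi_+)=p_r(\pi_-)$ for $2\le r\le j$. The bits within $J$ also have the same law.

2. Consider the blocks outside $J$ with $r\in\{2,\dots,j\}$ vertices. Their number has mean $2p_r(\pi_-)$ under both priors. Under prior 1, all their bits are fair. Under prior 0, each has type $X$ or $Y$ with probability $1/2$, independently. Its row toward $K$ then has law $(P_1^K+P_*^K)/2$, which is within $n^{-2}$ of $P_0^K$ by (11). After replacing this law by $P_0^K$, all bits touching these blocks are fair and independent of the rest.

3. Given $J$, only the rows from the singletons toward $J$ remain. Under prior 1, they form a Poisson process on $\{0,1\}^J$ with intensity $p_1(\pi_+)P_1^J+2p_1(\pi_-)P_0^J$. Under prior 0, (11) lets us replace the marginal of $P_*^K$ on $J$ by $P_*^J$, at cost $O(n^{-2})$ per row. The types $X,U,Y$ then contribute the intensity
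$$p_1(\pi_+)P_1^J+p_1(\pi_-)P_1^J+p_1(\pi_-)P_*^J.$$
By (11), the two intensities differ by $O(1/n)$ in $\ell_1$ norm. This also bounds the total variation distance between the two Poisson processes.

The expected number of occupied blocks is $O(n)$, so all replacements together cost $O(1/n)$. The records are within distance $o(1)$, and $R_{n,k}(\Psi)\ge c\sqrt k/(n\log^{5/2}n)$.

**Second construction.** Suppose $n^{19/10}\le k\le n^2/\log n$. In Lemma 4, take $j=2$ and $T=n^{-1/5}/\lambda$. Then $\pi_+=\kappa\delta_\lambda$, and $\pi_-$ is a single atom at $n^{-1/5}$. Under both priors, give type $Y$ intensity $n^{3/4}\delta_1$. Put

$$M=\frac{4n^2}{k}\in[4\log n,\,4n^{1/10}],\qquad \Delta^2=\frac{\log n}{32M}.$$

We have $p_2(\pi_\pm)=Me^{-\lambda}$, $p_1(\pi_+)=2ne^{-\lambda}$ and $p_1(\pi_-)\le8n^{3/10}$. Except with probability $O(Mn^{-1/5})$, no block of type $U$ or $X$ has more than two vertices.

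Add to the record which singletons have type $Y$. The type $Y$ blocks whose count is not two have the same law and fair bits under both priors, so we set them aside. Let $G$ be the set of blocks outside $J$ with two vertices. Let $S$ be the set of singletons not of type $Y$.

The means of the independent Poisson variables $|J|,|G|,|S|$ differ between the priors by $0$, $O(n^{1/10})$ and $O(n^{3/10})$. The last two differences are negligible against the standard deviations, which have orders $n^{3/8}$ and $n^{1/2}$. Hence the joint laws of these sizes are within distance $o(1)$.

Under prior 0, let $G'\subset G$ be the blocks of type $X$, and let $S'\subset S$ be those of type $U$. Given their sizes, these are independent uniform subsets. With probability $1-o(1)$,

$$|G'|,|J|\le2M,\qquad |S'|\le9n^{3/10},\qquad |G|\ge n^{3/4}/6,\qquad |S|\ge n.$$

Condition on such sizes. The law of the bits differs from that under prior 1 only on $G'\times(J\cup S')$, where the mean is $1/2+\Delta$ instead of $1/2$.

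Let $(G'',S'')$ be an independent copy of $(G',S')$, and put $g=|G'\cap G''|$ and $h=|S'\cap S''|$. The second moment of the likelihood ratio is $\mathbb E(1+4\Delta^2)^{g(|J|+h)}$. Now $g(|J|+h)\le2M(g+h)$ and $(1+4\Delta^2)^{2M}\le n^{1/4}$. A hypergeometric moment generating function is bounded by the corresponding binomial one. The second moment is therefore at most

$$\mathbb E\,n^{g/4}\ \mathbb E\,n^{h/4}\le\exp\left(n^{1/4}\frac{|G'|^2}{|G|}+n^{1/4}\frac{|S'|^2}{|S|}\right)=1+o(1).$$

The records are within distance $o(1)$, and $\Delta\asymp\sqrt{k\log n}/n$. □

## 4 Technical lemmas

**Lemma 3** (Twin weights)**.** Let $k\ge s\ge j\ge2$, $\ell\ge1$ and $\varepsilon=(2j/s)(k^{j-1}\ell)^{1/j}$. Partition $[0,1]$ into at most $2k$ blocks $I_a$ of measures $\mu_a\le1/s$. Let $(\xi_i,\zeta_i)_{i\le s}$ be i.i.d., with $\xi_i$ uniform and arbitrary marks $\zeta_i$.

For a $[0,1]$-valued function $g$ of $j$ marked points, let $\bar g$ be its mean when $a$ is drawn with probability $\mu_a$ and the marked points are drawn independently conditional on $\xi\in I_a$.

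There are a probability vector $w^*$ on proper $j$-tuples and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-s/8}$, both depending only on the $\xi_i$ and independent randomness, such that for each $g$,

$$\mathbb P\big(\mathcal E\text{ and }|g(w^*)-\bar g|>12\varepsilon\big)\le4e^{-\ell}.$$

Here $g(w^*)$ is the $w^*$-weighted average of $g$.

*Proof.* Extend the sample to an infinite i.i.d. sequence. Draw $N\sim\text{Poisson}(s/2)$ independently, and let $\mathcal E=\{N\le s\}$. Then $\mathbb P(\mathcal E^c)\le(e/4)^{s/2}\le e^{-s/8}$. The first $N$ points form independent samples in the different blocks. Block $a$ receives at least $j$ of them with probability

$$q_a\ge e^{-1/2}\frac{(s\mu_a/2)^j}{j!}\ge\frac12\Big(\frac{s\mu_a}{2j}\Big)^j.$$

If this happens and $\mu_a\ge\varepsilon/k$, give weight $W_a=\mu_a/q_a$ to the tuple of the first $j$ points in the block. Let $Z(g)$ be the resulting weighted sum of $g$.

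The blocks with $\mu_a<\varepsilon/k$ have total measure at most $2\varepsilon$, so $|\mathbb EZ(g)-\bar g|\le2\varepsilon$. For the other blocks, the identity $(2j/s)^j=\varepsilon^j/(k^{j-1}\ell)$ gives

$$W_a\le\frac{2\varepsilon}{\ell},\qquad \mu_aW_a\le\frac{2\varepsilon^2}{k\ell}.$$

Thus $Z(g)$ is a sum of independent terms in $[0,2\varepsilon/\ell]$ with total variance at most $4\varepsilon^2/\ell$. Bernstein's inequality at deviation $4\varepsilon$ shows that $|Z(g)-\bar g|\le6\varepsilon$, except with probability $2e^{-\ell}$. The same holds for the constant function $1$.

On $\mathcal E\cap\{Z(1)>0\}$, let $w^*$ be the normalized weights. Elsewhere, choose it arbitrarily. Normalization changes $Z(g)$ by at most $|Z(1)-1|\le6\varepsilon$, which proves the claim. If $Z(1)=0$ and $|Z(1)-1|\le6\varepsilon$, then $12\varepsilon>1$ and the claim is trivial. □

**Lemma 4** (Matched intensities)**.** Let $j\ge1$, $T\ge10$ and $\lambda Tj^2\le1$. There is a signed measure $\Gamma=\Gamma^+-\Gamma^-$ on $[\lambda T,\lambda Tj^2]$ such that

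$$\pi_+=\kappa\delta_\lambda+\Gamma^-,\qquad \pi_-=\Gamma^+$$

satisfy $p_r(\pi_+)=p_r(\pi_-)$ for $2\le r\le j$. Moreover, $|\Gamma|$ has mass at most $6\kappa/T^2$, and $\int y\,|\Gamma|(dy)\le9\kappa\lambda/T$. For $j=2$, the measure $\Gamma$ is a positive atom at $\lambda T$.

*Proof.* For $j=1$, take $\Gamma=0$. Otherwise put $q=j-1$, and let $L_1,\dots,L_q$ be the Lagrange basis polynomials for the nodes $1^2,\dots,q^2$. For $0\le x\le1$,

$$|L_i(x)|\le\prod_{i'\ne i}\frac{i'^2}{|i'^2-i^2|}=\frac{2(q!)^2}{(q-i)!\,(q+i)!}\le2.$$

With $y_i=\lambda Ti^2$, define

$$\Gamma=\kappa\sum_{i=1}^q e^{y_i-\lambda}\,\frac{L_i(1/T)}{(Ti^2)^2}\,\delta_{y_i}.$$

Interpolation is exact for polynomials of degree at most $j-2$. Hence, for $2\le r\le j$,

$$p_r(\Gamma)=\kappa e^{-\lambda}\frac{\lambda^r}{r!}\sum_iL_i(1/T)(Ti^2)^{r-2}=\kappa e^{-\lambda}\frac{\lambda^r}{r!}=p_r(\kappa\delta_\lambda).$$

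The size bounds follow from $y_i\le1$, $2e\sum_i i^{-4}\le6$ and $2e\sum_i i^{-2}\le9$. □

**Lemma 5** (Classical facts on polynomials)**.** Let $d\ge1$.

1. For continuous $\phi$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to degree $d$ and $\int\phi\,d\nu_1-\int\phi\,d\nu_0=2E_d(\phi)$.
2. If $P(x)=\sum_{r\le d}a_rx^r$, then $\sum_r|a_r|\le6^d\max_{[0,1]}|P|$.
3. For the Bayes error, $E_d(\phi)\asymp d^{-1}$. For the entropy, $E_d(\phi)\asymp d^{-2}$.

*Proof.* In part 1, we may assume $E_d(\phi)>0$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates polynomials of degree at most $d$ and integrates $\phi$ to $E_d(\phi)$. Its positive and negative parts each have mass $1/2$. Double them.

For part 2, let $T_d$ be the Chebyshev polynomial. V. Markov's inequality states that $|P^{(r)}(0)|\le2^rT_d^{(r)}(1)\max_{[0,1]}|P|$. Dividing by $r!$ and summing gives the factor $T_d(3)\le6^d$.

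For part 3, we use the classical rates $E_d(|x-1/2|)\asymp d^{-1}$ and $E_d(x\log x)\asymp d^{-2}$ [Timan, 1963, Wu and Yang, 2016]. They give the first claim and the upper bound in the second. For the lower bound, restrict the entropy function to $[0,1/2]$. There, scaling shows that $x\log x$ has approximation error $E_d(x\log x)/2$. The term $(1-x)\log(1-x)$ is analytic on this interval and has exponentially small approximation error. This proves the lower bound for large $d$. For the remaining $d$, the error is positive because the entropy function is not a polynomial. □
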